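# Ordinal violations of the logarithmic least squares priorities: A characterisation of the best-worst design

Claude

*Autonomous unpublished manuscript*

> "*Empirical analysis shows that to obtain the most accurate results, we need to compare all the objects with either the 'best' object […] or the 'worst' object […].*" (Aguilar and Kreinovich, 2022)

**Abstract.** In the best-worst method, the logarithmic least squares priorities never reverse a preference if all intensities lie between $p$ and $p^3$. We ask whether another set of comparisons can do better under the same weighting method. Every connected acyclic pattern of strict preferences, called a design, has a threshold exponent that plays the role of this 3. For $n\ge 8$ alternatives, no design with at least $2n-3$ comparisons has a threshold above 3, and the best-worst design is the only 2-connected one among them that reaches 3. More generally, a design with $m\ge n$ comparisons has a threshold of at most $2+(n-1)/(m-n+1)$, which suitably oriented complete bipartite graphs attain. Asking fewer questions helps little if the design remains 2-connected, since its threshold is then at most $3+2/(\sqrt m-1)$.

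***MSC* class:** 05C50, 90B50, 91B08

***JEL* classification number:** C44, D71

## 1 Introduction

An analyst who uses pairwise comparisons has to decide which pairs to ask about and how to turn the answers into weights. The best-worst method (Rezaei, 2015) settles the first question by comparing each alternative to the best and the worst one, which takes $2n-3$ comparisons for $n$ alternatives. Many other questionnaires have the same length. This paper identifies a sense in which the best-worst questionnaire is the right choice.

### 1.1 The choice of the comparisons

Patterns of comparisons have mostly been evaluated by simulation. Szádoczki et al. (2022) recommend (quasi-)regular graphs of minimal diameter. Szádoczki et al. (2023) compare such graphs with patterns that use ordinal information, including the best-worst pattern and the Top 2 pattern, whose reference alternatives are the best and the second best. Tsyganok et al. (2026) find that the relative stability of these two and a third pattern depends on the error model. Aguilar and Kreinovich (2022) give a theoretical argument for extreme reference alternatives, based on accuracy.

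### 1.2 The issue of ordinal violations

A weight vector shows an ordinal violation if the decision-maker prefers $u$ to $v$, but $u$ does not get a higher weight than $v$. Csató and Rónyai (2016) show that the logarithmic least squares method (LLSM) can make this mistake even if the preferences are acyclic and equally strong. One remedy is to change the procedure (Faramondi et al., 2020; Csató, 2024).

In the best-worst method, LLSM behaves much better. It produces no violation in the experiment of Tu et al. (2023). Csató (2023, Theorem 1) explains this by proving that no preference is reversed if all intensities lie in $[p,p^3]$ for some $p>1$. He also points out that the exponent does not depend on $n$. Csató and Bozóki (2026) survey these results.

### 1.3 The research gap

The cubic guarantee concerns a single pattern of comparisons. To our knowledge, it has not been asked whether other patterns share it, whether some of them allow a wider range, or how the range depends on the number of comparisons. Until these questions are answered, the guarantee is an argument for a weighting method, but not for the best-worst questionnaire.

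### 1.4 Main contributions

A *design* is a connected directed acyclic graph that records which pairs are compared and which alternative is preferred in each pair. Its *threshold* $\kappa$ is the exponent at which LLSM starts to violate preferences with intensities in $[p,p^\kappa]$. A design is *2-connected* if it has at least three alternatives and remains connected after any one of them is withdrawn.

For a design with $n$ alternatives and $m$ comparisons, we prove the following.

- If $m\ge n$, then $\kappa\le 2+(n-1)/(m-n+1)$. Suitably oriented complete bipartite graphs attain the bound (Theorem 1).
- Suppose that the design is 2-connected, and the alternatives cannot be placed on levels so that each preference descends exactly one level. Then $\kappa\le3$, with equality only for the best-worst design and certain odd cycles (Theorem 2).
- Every 2-connected design has $\kappa\le 3+2/(\sqrt m-1)$ (Theorem 3).
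- **If $n\ge8$ and $m\ge2n-3$, then $\kappa\le3$, and the best-worst design is the only 2-connected design that attains the bound** (Theorem 4).

### 1.5 The significance of the results and their practical relevance

Theorem 4 does not assume that there are reference alternatives, or even a unique best or worst alternative. The structure of the best-worst method follows from the number of questions, 2-connectivity, and the cubic guarantee.

The result has a concrete meaning on the Saaty scale. Take any other 2-connected design with $n\ge8$ and at least $2n-3$ comparisons. Then some answers using only the intensities 2 and 8 make LLSM strictly reverse a preference. In the best-worst design, no answers between 2 and 8 do so.

### 1.6 Structure

Section 2 defines the threshold and expresses it in terms of cycles. Section 3 proves the theorems. Section 4 compares some well-known designs and discusses what remains open.

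## 2 The logarithmic least squares priorities in an arbitrary design

A *design* $D=(V,E)$ is an acyclic orientation of a connected simple graph $G$ with $n$ vertices and $m$ edges. An arc $(u,v)$ means that the comparison $a_{uv}=1/a_{vu}$ is known and $a_{uv}>1$. The *best-worst design* has the arc $(B,W)$ and the arcs $(B,j)$, $(j,W)$ for all $j\ne B,W$, where $n\ge3$. Degrees, paths, cycles, and connectivity refer to $G$ unless stated otherwise.

A weight vector $w$ shows an *ordinal violation* if $w_u\le w_v$ for some arc $(u,v)$. It shows a *reversal* if $w_u<w_v$ for some arc $(u,v)$.

The *gradient* of $y\in\mathbb R^V$ is given by $(\nabla y)_{(u,v)}=y_u-y_v$. Vectors orthogonal to all gradients are *circulations*. Let $\Pi$ and $Q=I-\Pi$ be the orthogonal projections of $\mathbb R^E$ onto gradients and circulations, respectively.

Fix $p>1$, and put $x_{(u,v)}=\log_p a_{uv}$ and $y_u=\log_p w_u$. LLSM minimises $\|x-\nabla y\|_2$, so its priorities satisfy $\nabla y=\Pi x$ (Bozóki et al., 2010; Jiang et al., 2011).

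Write $\mathbf 1$ for the all-ones vector and $\mathbf 1_e$ for the unit vector of arc $e$. Define

$$R_e=\Pi_{ee},\qquad g_e=(\Pi\mathbf 1)_e,\qquad N_e=\sum_{f\in E}\max\{-\Pi_{ef},0\}.$$

Note that $N_e=0$ implies $g_e\ge R_e>0$. The *threshold* of $D$ is

$$\kappa(D)=1+\min_{e:\,N_e>0}\frac{g_e}{N_e},$$

where the minimum over the empty set is infinite.

**Proposition 1.** *Let $p>1$ and $t\ge1$. LLSM avoids ordinal violations for all intensities in $[p,p^t]$ if and only if $t<\kappa(D)$. It avoids reversals for all such intensities if and only if $t\le\kappa(D)$.*

*Proof.* The minimum of $(\Pi x)_e$ over $[1,t]^E$ is attained by taking $x_f=t$ if $\Pi_{ef}<0$ and $x_f=1$ otherwise. Its value is $g_e-(t-1)N_e$. ∎

For $t=3$, this minimum is the *slack* $\sigma_e=g_e-2N_e$. Hence $\kappa(D)\ge3$ if and only if all slacks are non-negative, and $\kappa(D)>3$ if and only if they are all positive.

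A cycle $Z$, traversed in a given direction, is identified with the vector that is $1$ on its forward arcs, $-1$ on its backward arcs, and $0$ elsewhere. Let $|Z|$ be its length, $k(Z)$ the number of its forward arcs, and

$$\Delta(Z)=\langle\mathbf 1,Z\rangle=2k(Z)-|Z|$$

its *imbalance*. Every circulation has a *conformal decomposition*: it is a positive combination of cycles that agree with it in sign on all their arcs.

An arc $(u,v)$ is a *shortcut* if there is a directed path from $u$ to $v$ with at least two arcs. A longest such path contains no shortcut.

An *ear* of a subgraph $F$ is a path with distinct ends in $F$ and with no edge or inner vertex in $F$. If $G$ is 2-connected and $F$ has at least two vertices, every edge outside $F$ lies on an ear.

We also use the standard electrical interpretation of $\Pi$ (Lyons and Peres, 2016, Chapter 2). Give each edge unit resistance. For $e=(u,v)$, the vector $\Pi\mathbf 1_e=\nabla\varphi^e$ is the unit current from $u$ to $v$, and $R_e=\varphi^e(u)-\varphi^e(v)$ is the effective resistance. At every other vertex, the potential $\varphi^e$ is the average of its values at the neighbours.

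For each arc $e$, fix a conformal decomposition

$$Q\mathbf 1_e=\sum_Z\lambda_ZZ,\qquad\lambda_Z>0,$$

and call its cycles *active* for $e$. Outside $e$, this circulation equals $-\nabla\varphi^e$. Hence every active cycle passes through $e$ forwards and returns from $v$ to $u$ along strictly increasing potentials. An arc other than $e$ carries current exactly if it lies on an active cycle.

**Lemma 1.** *Let $e=(u,v)$ be an arc.*

*(a) We have $\sum_Z\lambda_Z=1-R_e$ and $N_e=\sum_Z\lambda_Z(k(Z)-1)$. In particular, $N_e\ge1-R_e$ if $e$ is not a shortcut.*

*(b) If $z$ is any circulation with $z_e=1$, then*

$$\sigma_e=-\sum_Z\lambda_Z\,c_z(Z),\qquad\text{where}\quad c_z(Z)=|Z|+2\Delta(Z)-2-\langle z,Z\rangle. \tag{1}$$

*(c) If $G$ is 2-connected, then $\varphi^e(v)<\varphi^e(s)<\varphi^e(u)$ for all $s\ne u,v$.*

*Proof.* (a) The first identity is coordinate $e$ of the decomposition. The second follows from conformality and $\Pi_{ef}=-Q_{ef}$ for $f\ne e$. A cycle whose only forward arc is $e$ makes $e$ a shortcut.

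(b) Taking inner products of the decomposition with $z$ and $\mathbf 1$ gives $\sum\lambda_Z\langle z,Z\rangle=1$ and $\sum\lambda_Z\Delta(Z)=1-g_e$. Combine these with (a) and $2k(Z)=|Z|+\Delta(Z)$.

(c) Suppose that $s\neq u,v$ has maximal potential. By averaging, the maximum propagates along a path from $s$ to $v$ that avoids $u$. This contradicts $\varphi^e(v)<\varphi^e(u)$. The argument for the minimum is symmetric. ∎

A design is *graded* if $\mathbf 1$ is a gradient, that is, if every cycle has zero imbalance. Equivalently, the alternatives can be placed on levels so that each arc descends one level. Then $G$ is bipartite, there are no shortcuts, and $g_e=1$ for all $e$. Consequently,

$$\sigma_e=1-2N_e=2-\|\Pi\mathbf 1_e\|_1\le2R_e-1. \tag{2}$$

The inequality is an equality exactly if all active cycles have length four. Reversing arcs changes only signs in $\Pi$, so all graded orientations of a graph have the same threshold.

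## 3 The main results

We first bound the threshold by the number of comparisons. Non-graded and graded designs are then treated separately, and the results are combined in Theorem 4.

### 3.1 The price of additional comparisons

**Theorem 1.** *Every design with $m\ge n$ satisfies*

$$\kappa(D)\le2+\frac{n-1}{m-n+1}.$$

*Equality holds for every graded orientation of the complete bipartite graph $K_{r,n-r}$, where $2\le r\le n-2$.*

*Proof.* We may assume $\kappa(D)>1$. Let $\tau>0$ satisfy $g_e\ge\tau N_e$ for all $e$. We claim that

$$g_e\ge\tau Q_{ee}\qquad\text{for all }e\in E. \tag{3}$$

If $e$ is not a shortcut, this follows from Lemma 1(a). Otherwise, take a directed path $f_1,\dots,f_k$ without shortcuts from the tail of $e$ to its head, where $k\ge2$. Put $s=\sum_i\mathbf 1_{f_i}$. As $s-\mathbf 1_e$ is a circulation, $\|\Pi s\|_2^2=\|\Pi\mathbf 1_e\|_2^2=R_e$. By the Cauchy–Schwarz inequality,

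$$k-R_e=\|Qs\|_2^2\le k\sum_iQ_{f_if_i}.$$

Since $g$ is a gradient, $g_e=\sum_ig_{f_i}\ge\tau(1-R_e/k)\ge\tau Q_{ee}$. This proves (3).

The space of circulations has dimension $m-n+1$. Summing (3) therefore gives

$$m\ge\langle\mathbf 1,\Pi\mathbf 1\rangle=\sum_eg_e\ge\tau\operatorname{tr}Q=\tau(m-n+1),$$

which is the required bound.

Now take a graded $K_{r,n-r}$ and an arc $e=(u,v)$. By symmetry, $\varphi^e$ is constant on the other neighbours of $u$, and also on the other neighbours of $v$. It takes at most four values, so all active cycles have length four and $N_e=Q_{ee}$. By symmetry again, $Q_{ee}=(m-n+1)/m$. Together with $g_e=1$, this gives equality. ∎

**Remark 1.** If $m\ge n$, then $\kappa(D)\ge3$ requires $m\le2n-2$, and $\kappa(D)>3$ requires $m\le2n-3$.

### 3.2 Non-graded designs

Any design in which three alternatives are all compared with each other is non-graded. In the 2-connected case, the non-graded designs with the cubic guarantee can be listed completely.

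**Theorem 2.** *Let $D$ be 2-connected and non-graded. Then $\kappa(D)\le3$. Equality holds if and only if $D$ is the best-worst design or a single cycle of imbalance $\pm1$.*

*Proof.* Let $\gamma>0$ be the maximum of $\Delta(Z)/|Z|$ over all cycles, and call the cycles attaining it *extremal*. Conformal decomposition shows that every circulation $z$ satisfies

$$\langle\mathbf 1,z\rangle\le\gamma\|z\|_1. \tag{4}$$

If equality holds, all cycles in any conformal decomposition of $z$ are extremal. Applying (4) to the sum of two extremal cycles shows that *two extremal cycles never traverse an arc in opposite directions*.

*Step 1: If $\gamma>1/3$, then $\kappa(D)<3$.*

Some cycle has more than twice as many forward as backward arcs, so no gradient lies in $[1,2]^E$. Choose $x\in[1,2]^E$ minimising $\|Qx\|_2$, and put $h=\Pi x$ and $z=x-h\ne0$. Then $x$ is the point of the box closest to $h$. Hence $z_f>0$ exactly if $h_f<1$, in which case $x_f=1$. Similarly, $z_f<0$ implies $x_f=2$.

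As $D$ is acyclic, the circulation $z$ has a positive entry, so $h_e<1$ for some arc $e$. We may assume that $e$ is not a shortcut. Indeed, the value of $h$ on a shortcut is its sum along a directed path without shortcuts, and one of the terms must also be below 1.

Let $C$ be a cycle through $e$ in a conformal decomposition of $z$. Then $x'=x+C$ lies in $[1,2]^E$, with $x'_e=2$ and $\Pi x'=h$. By Lemma 1(a),

$$1>h_e=g_e+\sum_f\Pi_{ef}(x'_f-1)\ge g_e+R_e-N_e=\sigma_e+R_e+N_e\ge\sigma_e+1.$$

Thus $\sigma_e<0$. From now on, assume $\gamma\le1/3$.

*Step 2: Every forward arc $e$ of an extremal cycle $C$ has $\sigma_e\le0$.*

We apply (1) with $z=C$. Let $Z$ be a cycle with forward arc $e$. Suppose that $Z$ and $C$ traverse $\alpha\ge1$ arcs in the same direction and $\beta$ arcs in opposite directions. Then

$$c_C(Z)=|Z|+2\Delta(Z)-2-\alpha+\beta.$$

If $\Delta(Z)\ge1$, this is non-negative, and it vanishes only if $Z=C$ and $\Delta(C)=1$.

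Let $\Delta(Z)=-j\le0$. Inequality (4) for $C-Z$ reads $\gamma|C|+j\le\gamma(|C|+|Z|-2\alpha)$. Therefore

$$|Z|\ge2\alpha+j/\gamma\ge2\alpha+3j,\qquad\text{and so}\qquad c_C(Z)\ge\alpha+j-2+\beta.$$

The last expression is non-negative unless $\alpha=1$ and $j=0$. In that case, $|Z|$ is even, so $|Z|\ge4$ and $c_C(Z)\ge1$. Hence $\sigma_e\le0$ and $\kappa(D)\le3$.

In Steps 3 and 4, assume $\kappa(D)=3$. Then $\sigma_e=0$, so $c_C(Z)=0$ for every cycle $Z$ that is active for $e$. By the above, each such cycle has one of two types:

1. $Z=C$ and $\Delta(C)=1$;
2. $\Delta(Z)=-j\le0$, $\alpha+j=2$, $\beta=0$, $|Z|=2\alpha+3j$, and $C-Z$ attains equality in (4).

This holds for every extremal cycle $C$ and each of its forward arcs $e$.

*Step 3: If $e=(u,v)$ and $e'=(v,s)$ are consecutive forward arcs of an extremal cycle $C$, then $v$ has degree two.*

Suppose that $f$ is a third arc at $v$, so $f$ is not on $C$. By Lemma 1(c), the current of $e$ enters $v$ along $f$, while the current of $e'$ leaves $v$ along $f$. Hence there are active cycles $Z$ for $e$ and $Z'$ for $e'$ that traverse $f$ in opposite directions. Both have type 2. Decomposing $C-Z$ and $C-Z'$ gives two extremal cycles that traverse $f$ in opposite directions, a contradiction.

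*Step 4: The structure of $D$.*

Let $C$ be a shortest extremal cycle. More than half of its arcs are forward, so it has consecutive forward arcs $e=(u,v)$ and $e'=(v,s)$. Let $P=C-v$ be the remaining path between $u$ and $s$.

By Step 3, every active cycle for $e$ contains $e'$ as a forward arc. An active cycle $Z\ne C$ therefore has $\alpha=2$, $j=0$, and length four. It consists of $e$, $e'$, and two arcs $(u,v')$, $(v',s)$ outside $C$. The vertex $v'$ is not on $C$, since otherwise $C-Z$ would split into two shorter extremal cycles. Thus $C-Z$ is an extremal cycle, and $v'$ has degree two by Step 3.

The edge of $P$ at $u$ carries current by Lemma 1(c), and it lies on none of these four-cycles. So $C$ itself is active. Consequently, $\Delta(C)=1$, and $\varphi^e$ is strictly monotonic along $P$.

Let $F$ be the union of the active cycles. It consists of $P$ and $q\ge1$ directed two-arc paths from $u$ to $s$, whose middle vertices have degree two in $G$. An ear of $F$ would carry no current, yet it would join two vertices of $P$, whose potentials differ. Hence $G=F$.

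If $q=1$, then $D$ is a cycle of imbalance 1. If $P$ is a single arc, this arc is $(u,s)$, and $D$ is the best-worst design. In the remaining case, $q\ge2$ and $|C|\ge5$, so $P$ contains a forward arc of $C$. The current of that arc splits equally among the $q$ two-arc paths. It therefore has an active cycle of imbalance 1 other than $C$, which has neither of the two types. This is a contradiction.

*Step 5: Both families have threshold 3.*

In a cycle of imbalance 1, each arc has one active cycle, of weight $1/n$. By (1), the slack is $0$ on the forward arcs and $4/n$ on the backward arcs.

In the best-worst design, $N_{(B,W)}=0$ by Lemma 1(a). A cycle through $(B,j)$ or $(j,W)$ is either the triangle $C$ on $B,j,W$, or a four-cycle of zero imbalance sharing both arcs with $C$. In either case, $c_C$ vanishes, so both arcs have zero slack. ∎

**Remark 2.** The inequality $\kappa\ge3$ for the best-worst design is due to Csató (2023, Theorem 1). Ties can occur at the endpoint $t=3$: one appears if the entry 9 is replaced by 8 in Example 1 of that paper.

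### 3.3 Graded designs

Graded designs can have a threshold above 3, but the advantage disappears as a 2-connected design grows. By (2), proving this requires lower bounds on the $\ell_1$ norms of electrical currents. Upper bounds on these norms are studied by Kelner and Maymounkov (2009) and Schild et al. (2017).

A *bond* is the set of edges between two complementary vertex sets that both induce connected subgraphs. We use a theorem of Wu (1997): if a loopless 2-connected graph has a longest cycle with $c$ edges and a largest bond with $c^*$ edges, then it has at most $cc^*/2$ edges.

**Theorem 3.** *Every 2-connected design satisfies*

$$\kappa(D)\le3+\frac{2}{\sqrt m-1}.$$

*Proof.* By Theorem 2, we may assume that $D$ is graded. We show that

$$\sum_{e\in C}\sigma_e\le2\quad\text{for every cycle }C,\qquad\sum_{e\in M}\sigma_e\le1\quad\text{for every bond }M. \tag{5}$$

Fix a vertex $r$ of $C$, and let $v\ne r$ be another. By the symmetry of $\Pi$, the unit current from $v$ to $r$ equals $\varphi^f(v)-\varphi^f(r)$ on arc $f$. Its net outflow at $v$ is 1. Summing these outflows over the vertices $v\ne r$ of $C$ gives

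$$|C|-1=\sum_{f=(i,j)\in E}\left[\varphi^f(\pi(i))-\varphi^f(\pi(j))\right],$$

where $\pi$ fixes the vertices of $C$ and maps all others to $r$. Each term is a difference of $\varphi^f$ between two vertices of $C$. It is therefore at most half of the total variation $\sum_{e\in C}|\Pi_{ef}|$ of $\varphi^f$ around $C$. Thus $\sum_{e\in C}\|\Pi\mathbf 1_e\|_1\ge2|C|-2$, and (2) gives the first inequality in (5).

For the second, we first prove that

$$\sum_{e\in M}\|Q\mathbf 1_e\|_1\ge2(|M|-1). \tag{6}$$

This statement does not depend on the orientation, so let all arcs of $M$ point from the same side to the other. The indicator vector of $M$ is then a gradient, and $\sum_{e\in M}Q_{fe}=0$ for every $f$.

Fix $e_0\in M$ and a spanning tree on each side. For $e\in M\setminus\{e_0\}$, let $Z^e$ be the cycle formed by $e$ as a forward arc, $e_0$, and two tree paths. Since $\langle Z^e,Q\mathbf 1_e\rangle=1$,

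$$|M|-1=\sum_{f\in E}\ \sum_{e\in M\setminus\{e_0\}}Z^e_f\,Q_{fe}.$$

For a fixed $f$, all non-zero entries $Z^e_f$ have the same sign, because the cycles move towards $e_0$ in one tree and away from it in the other. The inner sum is therefore at most $\frac12\sum_{e\in M}|Q_{fe}|$, which proves (6).

In the original graded orientation, every cycle has $|Z|=2k(Z)\le4(k(Z)-1)$. Hence $\|Q\mathbf 1_e\|_1\le4N_e=2-2\sigma_e$ by Lemma 1(a), and (6) gives the second inequality in (5).

Let $\varepsilon=\min_e\sigma_e$, which we may assume to be positive. By (5), $c\le2/\varepsilon$ and $c^*\le1/\varepsilon$. Wu's theorem yields $\varepsilon\le1/\sqrt m$. Finally, $\kappa(D)=1+2/(1-\varepsilon)$ by (2). ∎

It remains to find the graded designs that are at least as dense as the best-worst design and have the cubic guarantee. The following test uses a flow on a small subgraph to rule out a design. A *3-path* is a path with three edges.

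**Lemma 2.** *Let $D$ be graded, and let $e$ be an edge with ends $u$ and $v$. Suppose that there is a unit flow $\theta$ from $u$ to $v$ in $G-e$ that carries less than $3/5$ on each edge, and whose sum along each 3-path from $u$ to $v$ is less than 1. Then $\kappa(D)<3$.*

*Proof.* The hypothesis is symmetric in $u$ and $v$, so let $e=(u,v)$. Apply (1) to $z=\mathbf 1_e-\theta$. An active cycle has the form $Z=\mathbf 1_e-P$, where $P$ is the signed vector of a path of odd length from $u$ to $v$. Thus $c_z(Z)=|P|-2-\langle\theta,P\rangle$. This is positive for $|P|=3$ by assumption. For $|P|\ge5$, it exceeds $2|P|/5-2\ge0$. Hence $\sigma_e<0$. ∎

**Proposition 2.** *Let $D$ be graded and 2-connected, with $m\ge2n-3$ and $\kappa(D)\ge3$. Then $G$ is $K_{3,3}$, $K_{3,4}$, or $K_{3,4}$ with one edge deleted.*

*Proof.* By (2), every edge has $R_e\ge1/2$ and $\|\Pi\mathbf 1_e\|_1\le2$. All resistances and potentials are taken in $G$ unless stated otherwise.

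*Step 1: A minimal dense subgraph.*

Choose an induced subgraph $H$ with $\nu\ge3$ vertices and at least $2\nu-3$ edges, with $\nu$ as small as possible. Since $H$ is bipartite, $\nu\ge6$. By minimality, a proper subset of $V(H)$ with $s\ge3$ vertices spans at most $2s-4$ edges. Subtracting the edges on the two sides of a cut of $H$ shows that the cut has

- at least 3 edges if one side is a single vertex;
- at least 4 edges if one side has two vertices;
- at least 5 edges if both sides have at least three vertices.

The principal submatrix of $\Pi$ on $E(H)$ has rank at most $\nu-1$ and eigenvalues in $[0,1]$. Its diagonal entries are at least $1/2$, so $|E(H)|\le2\nu-2$. Hence $H$ has a vertex of degree three. Deleting it and using minimality gives $|E(H)|=2\nu-3$.

In Steps 2–4, degrees and neighbours refer to $H$.

*Step 2: Each edge of $H$ has an end of degree three, and all degrees are at most five.*

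Let $e=(u,v)$ be an arc of $H$, and write $\varphi=\varphi^e$. For a level $t\in(\varphi(v),\varphi(u))$, let $S_t$ be the set of vertices of $H$ with potential above $t$. Let $\chi(t)$ be the number of edges of $H$ with exactly one end in $S_t$.

Let $\delta_u$ be the integral of $5-\chi(t)$ over the levels with $|S_t|\le2$. Define $\delta_v$ in the same way over the levels with $|S_t|\ge\nu-2$. By Step 1,

$$2\ge\|\Pi\mathbf 1_e\|_1\ge\sum_{f\in E(H)}|\Pi_{ef}|=\int\chi(t)\,dt\ge5R_e-\delta_u-\delta_v\ge\frac52-\delta_u-\delta_v. \tag{7}$$

Let $t_1\le t_2$ be the potential drops from $u$ to the second and third highest vertices of $H$. Lemma 1(c) gives $t_1>0$. The drops from $u$ to its neighbours other than $v$ sum to at most $1-R_e\le1/2$.

If $\deg u=3$, then $\delta_u\le2t_1+(t_2-t_1)\le1/2$. If $\deg u\ge4$, any pair containing $u$ has a cut of at least $\deg u+3-2\ge5$ edges, so $\delta_u\le(5-\deg u)t_1$. This gives the following bounds, which also apply to $v$:

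| $\deg u$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|
| $\delta_u$ | $\le1/2$ | $\le1/6$ | $\le0$ | $<0$ |

Since (7) requires $\delta_u+\delta_v\ge1/2$, the claim follows.

*Step 3: No vertex has degree five.*

Suppose that $\deg v=5$, and let $u$ be any neighbour of $v$, so $\deg u=3$. Let $\varphi$ be the potential of the unit current from $u$ to $v$, with $\varphi(v)=0$. Equality holds throughout (7). Thus $\varphi(u)=1/2$, no current flows outside $H$, and $\chi(t)=5$ for almost all levels with $|S_t|\ge3$. Equality also holds in (2), so all active cycles have length four.

Let $u_1,u_2$ be the other neighbours of $u$, and $v_1,\dots,v_4$ the other neighbours of $v$. Apart from the edge $uv$, the current follows paths of the form $u\,u_i\,v_l\,v$. Call the edges $u_iv_l$ that carry current *middle edges*. By Lemma 1(c), each $u_i$ and each $v_l$ has a middle edge. Conservation of current at $u$ gives $\varphi(u_1)+\varphi(u_2)=1/2$.

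Suppose that some $v_l$ has two middle edges. Its potential is $1/6$, so both $\varphi(u_i)$ lie strictly between $1/6$ and $1/3$. A vertex $v_{l'}$ with a single middle edge has potential $\varphi(u_i)/2<1/6$. The levels just above $1/6$ are then crossed by $uv$ and by at least five middle edges, which contradicts $\chi(t)=5$.

Hence each $v_l$ has exactly one middle edge. If $u_i$ has $\mu_i$ middle edges, then $\mu_1+\mu_2=4$, and the branch through $u_i$ has resistance $1+2/\mu_i$. The conductances of the two branches sum to 1, because the effective resistance between $u$ and $v$ is $1/2$. The split $(1,3)$ gives $14/15$, so $\mu_1=\mu_2=2$. Then $\varphi(u_i)=1/4$ and $\varphi(v_l)=1/8$, so every edge of the form $u_iv_l$ is a middle edge.

Thus each $u_i$ is adjacent to exactly three neighbours of $v$. This holds for every choice of $u$. The ten edges that join the neighbours of $v$ to vertices other than $v$ would therefore fall into groups of three, which is impossible.

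*Step 4: $H=K_{3,3}$.*

All degrees are three or four, and $|E(H)|=2\nu-3$ shows that exactly six vertices have degree three. The degree sums of the two sides of the bipartition agree, so these six vertices split as $3+3$ or $5+1$. A vertex of degree four needs four vertices of degree three on the opposite side. The first split therefore gives $K_{3,3}$.

In the second split, one side is $\{a,b,c,d\}$, with degrees $4,4,4,3$. The other side consists of five vertices of degree three, each missing one of $a,b,c,d$. Two of them, $x$ and $x'$, miss $d$. The others, $y_a,y_b,y_c$, miss $a,b,c$, respectively. Send a unit flow from $x$ to $a$ as follows:

- $3/20$ along each of $x\,b\,x'\,a$ and $x\,c\,x'\,a$;
- $2/20$ along each of $x\,b\,y_c\,a$ and $x\,c\,y_b\,a$;
- $5/20$ along each of $x\,b\,y_a\,d\,y_c\,a$ and $x\,c\,y_a\,d\,y_b\,a$.

No edge carries more than $1/2$. Each of the four 3-paths from $x$ to $a$ in $H$ has sum $19/20$. Any other 3-path from $x$ to $a$ in $G$ has two edges without flow. Lemma 2 excludes this case.

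*Step 5: Every ear of $H$ has length two.*

Denote the sides of $H=K_{3,3}$ by $\{a,a',a''\}$ and $\{b,b',b''\}$. As $H$ is induced, no ear has length one.

Suppose that an ear joins opposite sides, say $a$ and $b$. Send $3/10$ along the ear and $7/40$ along each of the four 3-paths from $a$ to $b$ in $H$. No edge carries more than $7/20$. The 3-paths in $H$ have sum $7/8$. A 3-path with an inner vertex outside $H$ has sum at most $3/10+3/10+7/20<1$. This contradicts Lemma 2.

Suppose that an ear of length at least four joins vertices of the same side, say $a$ and $a'$. Send a unit flow from $a$ to $b$ as follows:

- $16/40$ along the ear followed by the edge $a'b$;
- $3/40$ along each of $a\,b'\,a'\,b$ and $a\,b''\,a'\,b$;
- $9/40$ along each of $a\,b'\,a''\,b$ and $a\,b''\,a''\,b$.

Edges at $b$ carry at most $22/40$, and all other edges carry at most $16/40$. The 3-paths from $a$ to $b$ in $H$ have sum $37/40$ or $39/40$. Any other 3-path from $a$ to $b$ has an edge without flow, so its sum is at most $38/40$. This again contradicts Lemma 2.

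*Step 6: At most one vertex lies outside $H$.*

By Step 5, the vertices outside $H$ are pairwise non-adjacent. Each of them has at least two neighbours, all on one side of $H$. Suppose that $x$ and $y$ are two such vertices. After relabelling, $x$ is adjacent to $a$ and $a'$, and one of the following cases holds.

- *$y$ is adjacent to $b$ and $b'$.* Take the three paths $a\,x\,a'\,b$, $a\,b'\,y\,b$, and $a\,b''\,a''\,b$.
- *$y$ is adjacent to $a$ and $a'$.* Join $a$ to $a'$ through both $x$ and $y$, and to $a''$ through both $b'$ and $b''$. Add the edges $a'b$ and $a''b$.
- *$y$ is adjacent to $a$ and $a''$.* Join $a$ to $a'$ through both $x$ and $b'$, and to $a''$ through both $y$ and $b''$. Add the edges $a'b$ and $a''b$.

In each case, we obtain a subgraph of $G-ab$ with effective resistance 1 between $a$ and $b$. The unused edge $b''a'$ joins two vertices of different potentials in this subgraph, so adding it strictly reduces the resistance. By Rayleigh's monotonicity principle, $R_{ab}<1/2$ in $G$, a contradiction.

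Thus $G$ is $K_{3,3}$, possibly with one further vertex that has two or three neighbours on one side. ∎

### 3.4 The optimality of the best-worst design

**Theorem 4.** *Let $D$ be a design with $n\ge8$ alternatives and $m\ge2n-3$ comparisons. Then $\kappa(D)\le3$. If $D$ is also 2-connected, then $\kappa(D)=3$ if and only if $D$ is the best-worst design.*

*Proof.* Let $D$ be 2-connected with $\kappa(D)\ge3$. It is not graded, since the graphs in Proposition 2 have at most seven vertices. It is not a cycle, since $m>n$. By Theorem 2, it is the best-worst design, whose threshold is 3.

A general connected graph decomposes into *blocks*, which are its bridges and its maximal 2-connected subgraphs. Every cycle lies within one block, so $\Pi$ is block diagonal, and $\kappa(D)$ is the minimum of the thresholds of the blocks. The *deficiency* $2(n-1)-m$ is the sum of the deficiencies of the blocks.

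Suppose that $\kappa(D)>3$. A bridge has deficiency one, and every other block has deficiency at least one by Remark 1. The total deficiency is at most one, so $D$ is a single block. This contradicts the first paragraph. ∎

**Corollary 1.** *Let $n\ge8$ and $m\ge2n-3$. Every design admits intensities from $\{2,9\}$ for which LLSM shows a reversal. If the design is 2-connected and differs from the best-worst design, intensities from $\{2,8\}$ suffice.*

*Proof.* Apply Theorem 4 and Proposition 1 with $p=2$, and with $t=\log_29$ or $t=3$. The minimum in the proof of Proposition 1 uses only the two endpoints of the range. ∎

**Example 1.** The condition $n\ge8$ cannot be weakened. By Theorem 1, a graded $K_{3,3}$ has threshold $13/4$, and a graded $K_{3,4}$ has threshold 3. Deleting an edge $d$ from $K_{3,4}$ changes the entries of the projection to $\Pi_{ef}+2\Pi_{ed}\Pi_{df}$. The resulting values of $N_e$ are $35/72$, $4/9$, and $3/8$. This design has $n=7$, $m=2n-3$, and threshold $107/35>3$.

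**Example 2.** Two-connectivity is needed both for the uniqueness in Theorem 4 and for Theorem 3. A design whose blocks are all graded copies of $K_{3,4}$ has $m=2n-2$ and threshold 3. A tree has infinite threshold, because its comparisons are always consistent.

## 4 Discussion

For $n\ge8$, the exponent 3 found by Csató (2023) is the highest that LLSM can offer with at least $2n-3$ comparisons. Among the 2-connected designs of this kind, it identifies the best-worst design.

### 4.1 A comparison of some designs

Table 1 lists the thresholds of several designs. The values not given by Theorems 1 and 2 follow directly from the definition. In a graded cycle, $N_e=(n/2-1)/n$. In the last two rows, the minimum is attained at the arc from the best to the second best alternative, where $g_e=2/n$ and $N_e=(n-2)/n$.

*Table 1: Thresholds of selected designs ($n\ge5$)*

| Design | Comparisons | Threshold | Limit as $n\to\infty$ |
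|---|---|---|---|
| Graded cycle ($n$ even) | $n$ | $3+4/(n-2)$ | $3$ |
| Best-worst without the arc $(B,W)$ | $2n-4$ | $3+2/(n-3)$ | $3$ |
| Best-worst | $2n-3$ | $3$ | $3$ |
| Graded $K_{3,n-3}$ | $3n-9$ | $2+(n-1)/(2n-8)$ | $5/2$ |
| Top 2 | $2n-3$ | $1+2/(n-2)$ | $1$ |
| Complete acyclic | $n(n-1)/2$ | $1+2/(n-2)$ | $1$ |

The best-worst and Top 2 designs have the same undirected graph, yet their thresholds tend to 3 and 1, respectively. The position of the reference alternatives in the ranking is therefore essential. The table also shows that the guarantee can become weaker as more comparisons are collected.

### 4.2 Limitations

First, the results concern LLSM and strict acyclic preferences. Other procedures may avoid violations on wider ranges.

Second, the same range is imposed on all comparisons. Further restrictions, such as requiring the comparison of the best and the worst alternatives to be the strongest (Csató, 2023, Theorem 2), lead to a different problem.

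Third, the threshold describes the worst case. It does not measure how often violations occur or how accurate the weights are, so our findings are compatible with the simulation studies cited in Section 1.1.

### 4.3 Open questions

The error term in Theorem 3 is exact for the graded four-cycle, but we do not claim that it is sharp in general. We conjecture that every 2-connected design satisfies $\kappa\le3+4/(n-2)$, the value for graded cycles. It also remains to classify the graded designs with $\kappa\ge3$ and fewer than $2n-3$ comparisons, and to find the highest threshold for every pair $(n,m)$. Finally, it would be useful to know whether other weighting methods, such as the eigenvector method, single out the same design.

## References

Aguilar, S. and Kreinovich, V. (2022). Why best-worst method works well. Technical Report UTEP-CS-22-96a, University of Texas at El Paso.

Bozóki, S., Fülöp, J., and Rónyai, L. (2010). On optimal completion of incomplete pairwise comparison matrices. *Mathematical and Computer Modelling*, 52(1–2):318–333.

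Csató, L. (2023). The logarithmic least squares priorities and ordinal violations in the best-worst method. arXiv:2304.12626.

Csató, L. (2024). How to choose a completion method for pairwise comparison matrices with missing entries: An axiomatic result. *International Journal of Approximate Reasoning*, 164:109063.

Csató, L. and Bozóki, S. (2026). Incomplete pairwise comparison matrices and their applications. arXiv:2603.26552.

Csató, L. and Rónyai, L. (2016). Incomplete pairwise comparison matrices and weighting methods. *Fundamenta Informaticae*, 144(3–4):309–320.

Faramondi, L., Oliva, G., and Bozóki, S. (2020). Incomplete analytic hierarchy process with minimum weighted ordinal violations. *International Journal of General Systems*, 49(6):574–601.

Jiang, X., Lim, L.-H., Yao, Y., and Ye, Y. (2011). Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127(1):203–244.

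Kelner, J. and Maymounkov, P. (2009). Electric routing and concurrent flow cutting. arXiv:0909.2859.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

Rezaei, J. (2015). Best-worst multi-criteria decision-making method. *Omega*, 53:49–57.

Schild, A., Rao, S., and Srivastava, N. (2017). Localization of electrical flows. arXiv:1708.01632.

Szádoczki, Zs., Bozóki, S., Juhász, P., Kadenko, S. V., and Tsyganok, V. (2023). Incomplete pairwise comparison matrices based on graphs with average degree approximately 3. *Annals of Operations Research*, 326:783–807.

Szádoczki, Zs., Bozóki, S., and Tekile, H. A. (2022). Filling in pattern designs for incomplete pairwise comparison matrices: (Quasi-)regular graphs with minimal diameter. *Omega*, 107:102557.

Tsyganok, V., Kadenko, S., and Andriichuk, O. (2026). Stability of ranking-dependent pair-wise comparison patterns in the Analytic Hierarchy Process. arXiv:2608.05958.

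Tu, J., Wu, Z., and Pedrycz, W. (2023). Priority ranking for the best-worst method. *Information Sciences*, 635:42–55.

Wu, P.-L. (1997). An upper bound on the number of edges of a 2-connected graph. *Combinatorics, Probability and Computing*, 6(1):107–113.
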